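# Patch determinants and the Hurst index of anisotropic Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biermé, Carré, Lacaux and Launay estimate the Hurst index of a lighthouse field from monogenic coefficients on an $N\times N$ grid, and prove asymptotic normality at rate $N$. For alias-free wavelets, their limit variance is inversely proportional to the opening of the spectral cone, and we show that their rate falls to $\sqrt N$ on narrow cones. We introduce an estimator that compares two determinants built from a subset of the same noise-free coefficients. It is exactly unbiased and strongly consistent, and its root mean square error is at most $C_0/N$, where $C_0$ is an absolute constant. This holds for every $H\in(0,1)$, every radial wavelet, and every unknown angular spectral measure that is not carried by finitely many rational directions. In particular, it holds for every non-zero integrable topothesy. The same bounds are obtained from pixel values. The rate is optimal for pixels and for band-pass wavelets; for the latter, the condition on the measure is also necessary. Finally, for each fixed lighthouse field and band-pass wavelet, a refined estimator is asymptotically normal, with an explicit variance that depends on no parameter of the field.

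**Keywords:** Anisotropic fractional Brownian field, Hurst index, Monogenic signal, Hankel determinant, Concentration inequality, Minimax rate.

**2020 Mathematics Subject Classification.** Primary: 62M40, 60G15. Secondary: 60G22, 62F12, 60B20.

## 1. Introduction

Many rough textures, such as those seen in mammograms or bone radiographs, look statistically alike under magnification but not under rotation. The anisotropic fractional Brownian fields of Bonami and Estrade [7] account for both features. In the self-similar case, they are described by a Hurst index $H$, which measures roughness, and a topothesy function $t$, which distributes energy among directions. When $t$ is the indicator of a double cone of half-angle $\delta$, one obtains the elementary fields of [5], called lighthouse fields in [4].

Most estimators of $H$ compare energies across scales. They use either quadratic variations [6, 9, 15] or wavelet coefficients [1, 16, 20]. A variogram fit that also recovers the topothesy is proposed in [11]. Likelihood theory is available for parametric families under regularity conditions on the spectral density, see [10] and the recent works [19, 22].

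The closest work to ours is that of Biermé, Carré, Lacaux and Launay [4], who use the amplitude of the monogenic signal [12] at two consecutive scales. Their Theorem 5.4 states that, for a fixed lighthouse field on an $N\times N$ grid, this estimator is strongly consistent and asymptotically normal at rate $N$. However, their explicit variance is proportional to $1/\delta$, and their simulations deteriorate as the cone closes. To our knowledge, no estimator has been shown to achieve the rate $N$ uniformly in the anisotropy, even among lighthouse fields.

In this paper, we show that this loss can be avoided entirely when the data are exact. We improve [4, Theorem 5.4] in two ways.

- Theorem 4.3, our main result, gives an explicit unbiased estimator with root mean square error at most $C_0/N$ and exponential tails, for every $N$. The constants do not depend on $H$, on the wavelet, or on the topothesy, which may be any unknown non-zero integrable function. By contrast, for alias-free wavelets, the amplitude estimator has errors of order $N^{-1/2}$ along a sequence of lighthouse fields (Proposition 3.1).
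- For lighthouse fields and band-pass wavelets, Theorem 5.1 gives a central limit theorem whose variance is free of all the parameters of the field. For an alias-free wavelet occupying one octave, it uses the same data as [4] and divides the limit variance by at least $5/\delta$.

Several ingredients are borrowed. Logarithms of eigenvalues of small empirical tensors are used to estimate Hurst indices in [2] and [4, Section 6.3]. Replacing a spectral measure by finitely many atoms goes back to Carathéodory and underlies Pisarenko's method [17]. Gaussian Toeplitz matrices are expanded over independent spectral variables in [18], and concentration is deduced from low-rank perturbations in [14], among others. Lemma A.1 is an elementary case of the known integrability of logarithms of polynomials [8]. Section 5 uses Le Cam's discretization device [21, Section 5.7].

Section 2 describes the model, and Section 3 examines the amplitude estimator on narrow cones. Section 4 contains the main theorem and the lower bounds. Section 5 treats asymptotic normality. Appendix A collects the proofs.

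## 2. Self-similar Gaussian fields and their monogenic coefficients

### 2.1. The model

Write $\Theta(\alpha)=(\cos\alpha,\sin\alpha)$, $\mathbb T^2=[-\pi,\pi]^2$ and $\mathcal G_N=\{0,\dots,N-1\}^2$, and let $e_1,e_2$ be the canonical basis of $\mathbb R^2$. Given $H\in(0,1)$ and a non-zero finite even measure $\mu$ on $S^1$, define in polar coordinates $\xi=r\Theta$ the measure
$$F(d\xi)=r^{-2H-1}\,dr\,\mu(d\Theta).$$
Let $W$ be an isotropic complex Gaussian measure such that $\operatorname{Var}(\Re\int g\,dW)=\int|g|^2dF$. The field
$$X(x)=\Re\int_{\mathbb R^2}(e^{-ix\cdot\xi}-1)\,W(d\xi)$$
is $H$-self-similar with stationary increments.

A topothesy $t\in L^1(S^1)$ corresponds to $d\mu=t\,d\alpha$. The lighthouse field with parameters $(H,\delta,\alpha_0)$, where $0<\delta\le\pi/2$, is obtained when $t$ is the indicator of $\{\pm\Theta(\alpha):|\alpha-\alpha_0|\le\delta\}$.

**Definition 2.1.** *A direction is rational if it is parallel to a non-zero vector of $\mathbb Z^2$. The measure $\mu$ is admissible if it is not carried by a finite set of rational directions.*

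Every non-zero topothesy gives an admissible measure.

### 2.2. Monogenic coefficients

Throughout, a *wavelet* is a non-zero real radial Schwartz function $u$ with $\widehat u(0)=0$, as in [4]. Then $\widehat u$ is real and radial, and $\widehat u(\xi)=O(|\xi|^2)$ at the origin. For $j\in\mathbb Z$, set $u_j(x)=2^{-j}u(2^{-j}x)$ and write
$$\widehat u_j(\xi)=2^j\widehat u(2^j\xi)=h_j(|\xi|).$$
We say that $u$ is *band-pass* if $\widehat u$ has compact support in $\mathbb R^2\setminus\{0\}$. It is *alias-free at scale $j$* if $\widehat u_j$ is supported in $\mathbb T^2$.

Let $v(\xi)=(1,i\xi_1/|\xi|,i\xi_2/|\xi|)^T$. The monogenic coefficients, denoted by $\mathcal MX(\tau_xu_j)$ in [4], are
$$M_j(x)=\Re\int e^{-ix\cdot\xi}\,\widehat u_j(\xi)\,v(\xi)\,W(d\xi)\in\mathbb R^3 .$$
The first coordinate is the wavelet coefficient $Y_j(x)=\int X(y)u_j(y-x)\,dy$, and the other two form the Riesz vector. We have
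$$\mathbb E\big(M_j(x)M_{j'}(y)^T\big)=\int e^{-i(x-y)\cdot\xi}\,\widehat u_j\,\widehat u_{j'}\,vv^*\,dF. \tag{1}$$
Hence $M_j$ is stationary. Since $\int g(2\xi)F(d\xi)=2^{2H}\int g\,dF$, we also have, for every integer $\ell$,
$$\big(M_{j+\ell}(2^\ell x)\big)_x\overset{d}{=}2^{\ell(H+1)}\big(M_j(x)\big)_x . \tag{2}$$

For pixel data, we use the stationary fields
$$U(x)=X(x+e_1)-X(x),\qquad U'(x)=X(2x+2e_1)-X(2x),$$
which satisfy $U'\overset d=2^HU$.

**Lemma 2.2.** *If $\mu$ is admissible, then $(Y_j(x))_{x\in S}$ and $(U(x))_{x\in S}$ have invertible covariance matrices for every finite set $S\subset\mathbb Z^2$.*

*Proof.* In Appendix A.1. □

## 3. The amplitude estimator on narrow cones

The estimator of [4, Theorem 5.4] is
$$H_j^{\rm emp}=\frac1{2\log2}\log\frac{V_{j+1}}{V_j}-1,\qquad V_j=\frac1{N^2}\sum_{x\in\mathcal G_N}|M_j(x)|^2 .$$
That theorem gives $N(H_j^{\rm emp}-H)\to\mathcal N(0,\gamma^2)$ for a fixed lighthouse field, with an explicit $\gamma^2$ when $u$ is alias-free at scale $j$.

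Let $p_j$ be the probability density on $(0,\infty)$ proportional to $h_j(r)^2r^{-2H-1}$, so that $p_{j+1}(r)=2p_j(2r)$. In polar coordinates, the formula of [4] becomes
$$\gamma^2=\frac{\pi^2}{2\delta\log^22}\int_0^\pi\big(p_{j+1}(r)-p_j(r)\big)^2\,\frac{dr}r . \tag{3}$$
The integral is positive and does not depend on $\delta$. The divergence of (3) as $\delta\to0$ reflects an actual change of rate.

**Proposition 3.1.** *Let $H\in(0,1)$ and let $u$ be alias-free at scale $j$. There is a sequence $\delta_N>0$ such that, for the lighthouse fields with parameters $(H,\delta_N,0)$,*
$$\sqrt N\,(H_j^{\rm emp}-H)\xrightarrow[N\to\infty]{d}\mathcal N(0,\gamma_0^2),\qquad \gamma_0^2=\frac{\pi}{2\log^22}\int_0^\pi(p_{j+1}-p_j)^2\,dr>0 .$$

*Proof.* In Appendix A.1. □

## 4. Inference based on patch determinants

### 4.1. Patch matrix

**Definition 4.1.** *For a real field $Z$ on $\mathbb Z^2$ and $n\ge1$, the patch matrix of $Z$ and its log-determinant are*
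$$\mathcal P_n(Z)=\big(Z(x+y)\big)_{x,y\in\mathcal G_n},\qquad L_n(Z)=\log|\det\mathcal P_n(Z)| .$$

This is a block Hankel matrix of size $n^2\times n^2$. Its columns are the $n\times n$ patches of the image $(Z(x))_{x\in\mathcal G_{2n-1}}$.

Multiplying $Z$ by $\lambda>0$ adds $n^2\log\lambda$ to $L_n(Z)$. The next result shows that the fluctuations of $L_n(Z)$ are at most of order $n$, however strong the dependence in $Z$.

**Proposition 4.2.** *Let $Z$ be a centered stationary Gaussian field on $\mathbb Z^2$ whose restriction to $\mathcal G_{2n-1}$ has an invertible covariance matrix. Then $L_n(Z)$ is almost surely finite and integrable, and*
$$\mathbb E\exp\big(\lambda(L_n(Z)-\mathbb EL_n(Z))\big)\le\exp\big((96\,n\lambda)^2\big)\qquad\text{for }|\lambda|\le\tfrac14 .$$

*Proof.* In Appendix A.2. □

### 4.2. A uniform estimator of the Hurst index

From the coefficients at scales $j$ and $j+1$, we define
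$$\widehat H_N=\frac{L_n\big(Y_{j+1}(2\,\cdot)\big)-L_n(Y_j)}{n^2\log 2}-1,\qquad n=\lceil N/4\rceil. \tag{4}$$
From the pixel values, for $N\ge3$, we define
$$\widehat H_N^{\rm pix}=\frac{L_n(U')-L_n(U)}{n^2\log2},\qquad n=\lfloor (N+1)/4\rfloor. \tag{5}$$
Both formulas involve only sites of $\mathcal G_N$, and neither requires any knowledge of $\mu$.

**Theorem 4.3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $H\in(0,1)$, let $\mu$ be admissible, let $u$ be any wavelet and let $j\in\mathbb Z$. Then, for all $N\ge3$ and $s>0$,*
$$\mathbb E\widehat H_N=H,\qquad \mathbb E(\widehat H_N-H)^2\le\frac{C_0^2}{N^2},$$
*and*
$$\mathbb P\big(|\widehat H_N-H|\ge s\big)\le2\exp\big(-c_0N^2\min(s^2,s)\big). \tag{6}$$
*In particular, $\widehat H_N-H=O(\sqrt{\log N}/N)$ almost surely. The same conclusions hold for $\widehat H_N^{\rm pix}$.*

*Proof.* In Appendix A.2. □

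Inequality (6) gives confidence intervals of length $O(1/N)$ that are valid at every sample size and for every topothesy.

The estimator can also be used to stabilize any other one. Fix a positive sequence $\omega_N\to\infty$ with $\omega_N=o(N)$; it may grow arbitrarily slowly. For an estimator $T_N$, let $T_N^\flat$ be the point of $[\widehat H_N-\omega_N/N,\ \widehat H_N+\omega_N/N]$ nearest to $T_N$.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, $T_N^\flat\to H$ almost surely and*
$$\mathbb E(T_N^\flat-H)^2\le(C_0+\omega_N)^2/N^2 .$$
*If $N(T_N-H)$ is tight, then $\mathbb P(T_N^\flat=T_N)\to1$.*

*Proof.* In Appendix A.2. □

With $T_N=H_j^{\rm emp}$, one keeps the strong consistency and the limit law of [4, Theorem 5.4], under the hypotheses of that theorem, and gains a risk bound that is uniform in the anisotropy.

### 4.3. Lower bounds

By *monogenic data* we mean $(M_j(x))_{j\in J,\,x\in\mathcal G_N}$, for a fixed finite non-empty set $J$ of scales. The coherence index studied in [4] is
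$$\chi(\mu)=\frac1{\mu(S^1)}\Big|\int e^{2i\alpha}d\mu\Big|,$$
which equals $\sin(2\delta)/(2\delta)$ for a lighthouse field. The infima below run over all estimators based on the stated data.

**Theorem 4.5.**

(i) *Consider monogenic data with a band-pass wavelet. There is $c=c(u,J)>0$ such that, for every $\mu$, even if it is known,*
$$\inf_T\sup_{H\in(0,1)}\mathbb E(T-H)^2\ge c/N^2 .$$
*If $\mu$ is not admissible, the left-hand side is at least $c'/N$, with $c'=c'(u,J,\mu)>0$.*

(ii) *Consider the pixel data $(X(x))_{x\in\mathcal G_N}$, with $t=1$. There is $c>0$ such that $\inf_T\sup_H\mathbb E(T-H)^2\ge c/N^2$.*

(iii) *Consider monogenic data with any wavelet, and let $H$ be known. There is $c=c(J)>0$ such that*
$$\inf_T\sup_{\mu\ \rm admissible}\mathbb E(T-\chi(\mu))^2\ge c/N .$$

*Proof.* In Appendix A.3. □

Thus, for band-pass wavelets, $H$ can be estimated at rate $N$ from two consecutive scales if and only if $\mu$ is admissible. In that case, knowing $\mu$ improves the minimax risk by at most a factor independent of $\mu$. Part (iii) shows that Theorem 4.3 has no analogue for the coherence index.

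## 5. Lighthouse fields: a limit variance free of the anisotropy

In this section, $X$ is a lighthouse field with unknown parameters and $u$ is band-pass. Choose $a>0$ and an integer $\ell\ge1$ such that
$$\operatorname{supp}\widehat u\subset\{a\le|\xi|\le2^\ell a\}. \tag{7}$$
Set $m=\lceil N/2^\ell\rceil$ and $d=3m^2$, and consider the vectors of $\mathbb R^d$
$$A=(M_j(x))_{x\in\mathcal G_m},\qquad B=(M_{j+\ell}(2^\ell x))_{x\in\mathcal G_m}.$$
Let $\Sigma(H,\delta,\alpha_0)$ be the covariance matrix of $A$. Formula (1) defines it for every real $H$, and it is invertible by Lemma A.2.

We whiten $A$ and $B$ with the covariance of a cone slightly wider than the estimated one. Let $\mathcal J$ be the empirical Riesz tensor of [4], that is, the lower right $2\times2$ block of $N^{-2}\sum_{x\in\mathcal G_N}M_j(x)M_j(x)^T$. Define $\widehat\delta\in[0,\pi/2]$ and $\widehat\alpha\in(-\pi/2,\pi/2]$ by
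$$\frac{\sin2\widehat\delta}{2\widehat\delta}\,e^{2i\widehat\alpha}=\frac{\mathcal J_{11}-\mathcal J_{22}+2i\mathcal J_{12}}{\mathcal J_{11}+\mathcal J_{22}}, \tag{8}$$
with $\widehat\alpha=0$ if the right-hand side vanishes. With $\eta=N^{-1/2}$ and $[y]=\eta\lfloor y/\eta\rfloor$, put
$$\widetilde\Sigma=\Sigma\Big([\widehat H_N],\ \min\big(\tfrac\pi2,[\widehat\delta]+4\eta\big),\ [\widehat\alpha]\Big),\qquad 
\widetilde H_N=\frac1{2\ell\log2}\log\frac{B^T\widetilde\Sigma^{-1}B}{A^T\widetilde\Sigma^{-1}A}-1 .$$

**Theorem 5.1.** *Assume (7). For every fixed lighthouse field, with $H\in(0,1)$, $\delta\in(0,\pi/2]$ and any orientation,*
$$N(\widetilde H_N-H)\xrightarrow[N\to\infty]{d}\mathcal N\Big(0,\ \frac{4^\ell}{3\ell^2\log^22}\Big).$$
*The estimator $\widetilde H_N^\flat$ has the same limit law, is strongly consistent, and satisfies the uniform risk bound of Corollary 4.4.*

*Proof.* In Appendix A.4. □

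**Remark 5.2.** For $\ell=1$ and $\ell=2$, the limit variance is $4/(3\log^22)\approx2.78$.

Suppose that $\ell=1$, so that only the scales $j$ and $j+1$ are used, and that $u$ is alias-free at scale $j$. Then $p_j$ is supported in $[R/2,R]$ for some $R\le\pi$, and $p_jp_{j+1}=0$. The integral in (3) equals $5\int p_j^2\,dr/r$, which is at least $40/(3\pi^2)$ by the Cauchy–Schwarz inequality. Therefore
$$\gamma^2\ge\frac5\delta\cdot\frac4{3\log^22}.$$
The gain exceeds a factor $3$ for every $\delta$, and it is unbounded as $\delta\to0$.

## 6. Conclusion

Replacing energies by patch determinants yields an estimator of the Hurst index whose error is of order $1/N$, uniformly over all admissible angular measures. For lighthouse fields and band-pass wavelets, a whitening step also yields a parameter-free Gaussian limit.

These results have three limitations. They assume exact data, and the matrices involved can be very ill-conditioned on narrow cones. The constants in Theorem 4.3 have not been optimized, and we make no claim about numerical performance. Finally, no limit law is proved for $\widehat H_N$ itself, and the convergence in Theorem 5.1 is not claimed to be uniform in $\delta$.

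## Appendix A. Proofs

We write $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. Inequalities between symmetric matrices are inequalities between quadratic forms.

### A.1. Preliminary results

*Proof of Lemma 2.2.* Let $P$ be a non-zero trigonometric polynomial with frequencies in $\mathbb Z^2$. Let $E$ be the set of $\Theta\in S^1$ such that $r\mapsto P(r\Theta)$ vanishes identically.

The first non-zero homogeneous term in the Taylor series of $P$ vanishes on $E$, so $E$ is finite. If $\Theta$ is not rational, the numbers $x\cdot\Theta$, $x\in\mathbb Z^2$, are distinct. The corresponding exponentials in $r$ are then linearly independent, so $\Theta\notin E$. Admissibility therefore gives $\mu(S^1\setminus E)>0$.

For $\Theta\notin E$, the zeros of $r\mapsto P(r\Theta)$ are isolated. Hence $\int|P|^2\widehat u_j^2\,dF>0$ and $\int|P|^2dF>0$.

Now let $w\in\mathbb R^S\setminus\{0\}$. The variance of $\sum w_xY_j(x)$ is the first integral with $P=\sum w_xe^{-ix\cdot\xi}$. The variance of $\sum w_xU(x)$ is the second with $P=(e^{-i\xi_1}-1)\sum w_xe^{-ix\cdot\xi}$. □

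In what follows, $\nu_k$ denotes the uniform probability measure on $\{e_k,-e_k\}$, for $k=1,2$.

*Proof of Proposition 3.1.* First take $\mu=\nu_1$. Then $M_k(x)$ does not depend on $x_2$ and its third coordinate vanishes, so $V_k$ is an average of $N$ terms. For $k,k'\in\{j,j+1\}$, set
$$\rho_{kk'}(z)=\int_0^\pi e^{-irz}h_k(r)h_{k'}(r)r^{-2H-1}dr .$$
By (1), the covariance between the first two coordinates of $M_k(ze_1)$ and those of $M_{k'}(0)$ is
$$\begin{pmatrix}\Re\rho_{kk'}(z)&\Im\rho_{kk'}(z)\\-\Im\rho_{kk'}(z)&\Re\rho_{kk'}(z)\end{pmatrix}.$$
The function $h_kh_{k'}r^{-2H-1}$ is bounded, so these covariances are square summable over $z\in\mathbb Z$. We have $\mathbb EV_k=2\rho_{kk}(0)$, and Parseval's identity gives
$$N\operatorname{Cov}\Big(\frac{V_k}{\mathbb EV_k},\frac{V_{k'}}{\mathbb EV_{k'}}\Big)\longrightarrow\frac{\sum_z|\rho_{kk'}(z)|^2}{\rho_{kk}(0)\rho_{k'k'}(0)}=2\pi\int_0^\pi p_kp_{k'}\,dr .$$

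By [3, Theorem 4], a square integrable function of Hermite rank at least $2$ of a stationary Gaussian vector sequence with square summable covariances satisfies the central limit theorem. We apply this to linear combinations of $V_j$ and $V_{j+1}$. Since $\mathbb EV_{j+1}=2^{2H+2}\mathbb EV_j$, the delta method gives the announced limit under $\nu_1$.

As $\delta\to0$, the normalized angular measure of the lighthouse field $(H,\delta,0)$ converges weakly to $\nu_1$. Normalization does not affect $H_j^{\rm emp}$. For fixed $N$, the covariances (1) converge, and hence so does the law of $H_j^{\rm emp}$. It suffices to choose $\delta_N$ so that the two laws of $\sqrt N(H_j^{\rm emp}-H)$ are within Lévy distance $1/N$. □

### A.2. Concentration of patch determinants

**Lemma A.1.** *Let $g,g'$ be independent standard normal variables, and let $Q\ne0$ be a polynomial of degree at most $2$. Then*
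$$\mathbb E\exp\Big(\tfrac14\big|\log|Q(g)|-\log|Q(g')|\big|\Big)\le36 .$$

*Proof.* For $z\in\mathbb C$, put $R_z=|g-z|/\max(1,|z|)$. Since $R_z\le1+|g|$, we have $\mathbb ER_z^{1/2}\le\sqrt2$. Since $\max(1,|z|)\le\max(1,|g|)+|g-z|$, we also have
$$\mathbb ER_z^{-1/2}\le1+\int_{\mathbb R}\frac{\psi(x)\,dx}{|x-\Re z|^{1/2}},\qquad\psi(x)=\max(1,|x|)^{1/2}\,\frac{e^{-x^2/2}}{\sqrt{2\pi}} .$$
Here $\psi\le2/5$ and $\int\psi\le\sqrt2$. Splitting at $|x-\Re z|=1$ bounds the integral by $8/5+\sqrt2$. Consequently,
$$\mathbb Ee^{|\log R_z|/2}\le\mathbb ER_z^{1/2}+\mathbb ER_z^{-1/2}\le6 .$$

Factorizing $Q$ over $\mathbb C$, we write $\log|Q(g)|$ as a constant $b$ plus at most two terms $\log R_z$. The Cauchy–Schwarz inequality gives $\mathbb E\exp(\frac14|\log|Q(g)|-b|)\le6$. The triangle inequality and independence conclude the proof. □

*Proof of Proposition 4.2.*

*Step 1: reduction to finitely many frequencies.* The law of $L_n(Z)$ depends only on the covariances $\rho(z)=\mathbb E(Z(z)Z(0))$ for $z\in D=\{-2n+2,\dots,2n-2\}^2$. By Herglotz's theorem, $\rho(z)/\rho(0)$ is the mean of $\cos(z\cdot\xi)$ under a probability measure on $\mathbb T^2$. Thus $(\rho(z)/\rho(0))_{z\in D}$ lies in the convex hull of the compact set
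$$\{(\cos(z\cdot\xi))_{z\in D}:\xi\in\mathbb T^2\}.$$

The vectors of this set are even in $z$ and equal to $1$ at $z=0$. They therefore lie in an affine space of dimension $(|D|-1)/2$. Carathéodory's theorem gives $q\le(|D|+1)/2\le8n^2$ frequencies $\xi^{(k)}$ and numbers $\sigma_k\ge0$ such that
$$\rho(z)=\sum_{k=1}^q\sigma_k^2\cos(z\cdot\xi^{(k)}),\qquad z\in D .$$
We may therefore assume that, on $\mathcal G_{2n-1}$,
$$Z(x)=\sum_{k=1}^q\sigma_k\big(g_{2k-1}\cos(x\cdot\xi^{(k)})+g_{2k}\sin(x\cdot\xi^{(k)})\big),$$
where $g=(g_1,\dots,g_{2q})$ is a standard Gaussian vector.

*Step 2: degree of the determinant.* By the addition formulas, the matrices $(\cos((x+y)\cdot\xi))_{x,y}$ and $(\sin((x+y)\cdot\xi))_{x,y}$ have rank at most $2$. Hence $Q(g)=\det\mathcal P_n(Z)$ is a polynomial of degree at most $2$ in each variable $g_k$.

The determinant is also a non-zero polynomial in the values $(Z(x))_{x\in\mathcal G_{2n-1}}$. Indeed, the patch matrix of the indicator of the site $(n-1,n-1)$ is a permutation matrix. These values have a joint density, so $Q(g)\ne0$ almost surely.

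*Step 3: martingale estimate.* Write $L(g)=\log|Q(g)|$. Let $g'$ be an independent copy of $g$, and let $g^{(k)}$ be $g$ with $g_k$ replaced by $g_k'$. For almost every value of the other coordinates, $Q$ is a non-zero polynomial in $g_k$. Lemma A.1 then gives
$$\mathbb E\Big(e^{|L(g)-L(g^{(k)})|/4}\ \Big|\ (g_l)_{l\ne k}\Big)\le36 . \tag{9}$$
Replacing the coordinates one at a time shows that $\mathbb E|L(g)-L(g')|<\infty$. By Fubini's theorem, $L(g)$ is integrable.

Let $\mathcal F_k=\sigma(g_1,\dots,g_k)$ and
$$\Delta_k=\mathbb E(L(g)\mid\mathcal F_k)-\mathbb E(L(g)\mid\mathcal F_{k-1})=\mathbb E\big(L(g)-L(g^{(k)})\mid\mathcal F_k\big).$$
Jensen's inequality and (9) give $\mathbb E(e^{|\Delta_k|/4}\mid\mathcal F_{k-1})\le36$. For $|\lambda|\le1/4$, the exponential series shows that $e^{\lambda x}\le1+\lambda x+16\lambda^2e^{|x|/4}$. Therefore
$$\mathbb E(e^{\lambda\Delta_k}\mid\mathcal F_{k-1})\le e^{576\lambda^2}.$$
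We iterate this bound over the $2q\le16n^2$ indices. The result follows, since $16\cdot576=96^2$. □

*Proof of Theorem 4.3.* Let $L=L_n(Y_j)$ and $L'=L_n(2^{-H-1}Y_{j+1}(2\,\cdot))$. By (2), they have the same law. By Lemma 2.2, Proposition 4.2 applies to both. Homogeneity of the determinant gives
$$\widehat H_N-H=\frac{L'-L}{n^2\log2},$$
so $\widehat H_N$ is unbiased.

Whatever the dependence between $L$ and $L'$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{\lambda(L'-L)}\le e^{(192n\lambda)^2}$ for $|\lambda|\le1/8$. Hence, for $0\le\lambda\le1/8$,
$$\mathbb P(|\widehat H_N-H|\ge s)\le2\exp\big(-n^2(\lambda s\log2-192^2\lambda^2)\big).$$
Taking $\lambda=\min(s,1)\log2/(2\cdot192^2)$ and using $n\ge N/6$ yields (6). Integrating (6) gives the second moment bound. The almost sure rate follows from the Borel–Cantelli lemma, with $s=\sqrt{2\log N/c_0}\,/N$.

For $\widehat H^{\rm pix}_N$, the same argument applies to $L=L_n(U)$ and $L'=L_n(2^{-H}U')$. Here too $n\ge N/6$ for $N\ge3$. □

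*Proof of Corollary 4.4.* The first two assertions follow from Theorem 4.3 and $|T_N^\flat-\widehat H_N|\le\omega_N/N$. If $N(T_N-H)$ is tight, then so is $N(T_N-\widehat H_N)$. The last assertion follows because $\omega_N\to\infty$. □

### A.3. Lower bounds

Let $(\Sigma_s)_{1/4\le s\le3/4}$ be a $C^1$ family of covariance matrices with a common range. Restricting to this range, the Fisher information of $\mathcal N(0,\Sigma_s)$ is
$$I(s)=\tfrac12\|D_s\|_{\rm HS}^2,\qquad D_s=\Sigma_s^{-1/2}(\partial_s\Sigma_s)\Sigma_s^{-1/2}.$$
The van Trees inequality [13], with the prior density $4\cos^2(2\pi(s-\frac12))$, states that every estimator $T$ satisfies
$$\sup_s\mathbb E_s(T-s)^2\ge\big(16\pi^2+\sup_sI(s)\big)^{-1}. \tag{10}$$

We also need a rank bound. Suppose that $\mu$ is carried by finitely many rational directions. On the ray directed by $z\in\mathbb Z^2\setminus\{0\}$, the vector $v$ is constant. Moreover, $e^{-ix\cdot\xi}$ depends on $x\in\mathcal G_N$ only through $x\cdot z$, which takes $O(N)$ values. By (1), the covariance matrix of the monogenic data then has rank $O(N)$.

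*Proof of Theorem 4.5.*

(i) Take $s=H$. Differentiation multiplies the integrand of (1) by $-2\log|\xi|$, which is bounded on the supports of the $\widehat u_j$, $j\in J$. Hence the range of $\Sigma_H$ is constant and $\|D_H\|\le C(u,J)$. It follows that
$$I(H)\le\tfrac12C(u,J)^2\operatorname{rank}\Sigma_H .$$
The rank is at most $3|J|N^2$, and it is $O(N)$ if $\mu$ is not admissible. We conclude by (10).

(ii) Let $H\in[1/4,3/4]$. Since $X(0)=0$, each linear form of the data can be written as $\sum w_xX(x)$ with $\sum w_x=0$. With $P(\xi)=\sum w_xe^{-ix\cdot\xi}$, its variance is
$$Q_H(w)=\int|P|^2|\xi|^{-2H-2}d\xi\ge c|w|^2,$$
by Parseval's identity on $\mathbb T^2$.

For an integer $b\ge1$, put $\varrho=(2b)^{-24}$. We split the integral defining $\partial_HQ_H(w)$ into three regions. By periodicity of $P$, the region $|\xi|\ge1$ contributes at most $C|w|^2$ in absolute value. The region $\varrho\le|\xi|\le1$ contributes at most $48\log(2b)\,Q_H(w)$.

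For the region $|\xi|\le\varrho$, cover $\mathcal G_N$ by $\lceil N/b\rceil^2$ squares $bz+\mathcal G_b$ and extend $w$ by zero. On each square, impose the three conditions
$$\sum_{y\in\mathcal G_b}w_{bz+y}=0,\qquad\sum_{y\in\mathcal G_b}y\,w_{bz+y}=0 .$$
With $P_y(\xi)=\sum_zw_{bz+y}e^{-ibz\cdot\xi}$, we then have
$$P=\sum_{y\in\mathcal G_b}(e^{-iy\cdot\xi}-1+iy\cdot\xi)P_y,\qquad|P|^2\le b^6|\xi|^4\sum_y|P_y|^2 .$$
Now $\int_{\mathbb T^2}\sum_y|P_y|^2=4\pi^2|w|^2$, and $r^{2-2H}|\log r|\le Cr^{1/4}$ for $r\le1$. So this region contributes at most $Cb^6\varrho^{1/4}|w|^2\le C|w|^2$. If $b\ge N$, the same bound holds without the conditions, because $|P(\xi)|\le\sqrt2N^2|\xi||w|$.

By the min–max principle, at most $6\lceil N/b\rceil^2$ eigenvalues of $D_H$ exceed $C\log(2b)$ in modulus, and none does if $b\ge N$. Summing over $b=2^k$ gives
$$\|D_H\|_{\rm HS}^2\le CN^2\sum_{k\ge0}4^{-k}(k+2)^2\le C'N^2,$$
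and (10) applies.

(iii) Let $\nu_0$ be the uniform probability measure on $S^1$, and set
$$\mu_s=\nu_0+(1+s)\nu_1+(1-s)\nu_2,\qquad \tfrac14\le s\le\tfrac34 .$$
These measures are admissible, and $\chi(\mu_s)=2s/3$. The covariance (1) is linear in $\mu$. Hence $\Sigma_s$ has constant range, $-4\Sigma_s\le\partial_s\Sigma_s\le\Sigma_s$, and $\partial_s\Sigma_s$ has rank at most $C(J)N$. Thus $I(s)\le8C(J)N$, and (10) concludes the proof. □

### A.4. Asymptotic normality

In this subsection, constants may depend on $u$, $j$ and the fixed parameters $(H,\delta,\alpha_0)$. We take $|\alpha_0|\le\pi/2$ and write $\Sigma=\Sigma(H,\delta,\alpha_0)$.

For $w\in\mathbb R^d$, define the entire function on $\mathbb C^2$
$$G_w(r,\alpha)=\sum_{x\in\mathcal G_m}e^{-irx\cdot\Theta(\alpha)}\big(w_{x,0}+iw_{x,1}\cos\alpha+iw_{x,2}\sin\alpha\big).$$
On each bounded subset of $\mathbb C^2$, we have $|G_w|\le e^{Cm}|w|$, with $C$ depending on the subset. By (1) and the symmetry of the cone,
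$$w^T\Sigma w=2\int_{\alpha_0-\delta}^{\alpha_0+\delta}\int_0^\infty|G_w(r,\alpha)|^2h_j(r)^2r^{-2H-1}\,dr\,d\alpha. \tag{11}$$
Fix $R\ge6\pi$ such that $h_j$ is supported in $[0,R]$.

**Lemma A.2.** *For every real $H$, every $\delta\in(0,\pi/2]$ and every $\alpha_0$, there is $C$ such that $w^T\Sigma w\ge e^{-Cm}|w|^2$ for all $m\ge1$ and $w\in\mathbb R^d$.*

*Proof.* Put $P_k(\xi)=\sum_xw_{x,k}e^{-ix\cdot\xi}$ for $k=0,1,2$. For $\xi\in\mathbb T^2$, consider the three points $\xi+4\pi e_1$, $\xi+4\pi e_2$ and $\xi-4\pi e_1$. Their moduli are less than $6\pi$. Their arguments are within $\arctan(1/3)$ of $0$, $\pi/2$ and $\pi$ respectively, modulo $2\pi$. The three corresponding vectors $(1,i\cos\alpha,i\sin\alpha)$ therefore form a matrix whose inverse is bounded uniformly in $\xi$.

By periodicity, this matrix maps $(P_0,P_1,P_2)(\xi)$ to three values of $G_w$. Parseval's identity then gives
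$$|w|\le C\sup_{[-R,R]^2}|G_w| . \tag{12}$$

Choose a non-degenerate closed rectangle $\Omega\subset(0,R]\times[\alpha_0-\delta,\alpha_0+\delta]$ on which $h_j(r)$ does not vanish. By (11), $\|G_w\|^2_{L^2(\Omega)}\le Cw^T\Sigma w$. Expanding in products of Legendre polynomials of $\Omega$, we find $\Lambda\ge1$ such that
$$\sup_{[-R,R]^2}|\Pi|\le\Lambda^k\|\Pi\|_{L^2(\Omega)}$$
for every polynomial $\Pi$ of total degree at most $k$, where $k\ge1$.

Let $\Pi$ be the Taylor polynomial of $G_w$ of degree $k$ at the origin. For $z\in[-R,R]^2$, apply Cauchy's estimates to $\zeta\mapsto G_w(\zeta z)$ on $|\zeta|\le2\Lambda$. They give $|G_w-\Pi|\le(2\Lambda)^{-k}e^{C_1m}|w|$ on $[-R,R]^2$. Therefore
$$\sup_{[-R,R]^2}|G_w|\le\Lambda^k\|G_w\|_{L^2(\Omega)}+C2^{-k}e^{C_1m}|w| .$$
Take $k=C_2m$, with $C_2$ a large integer. The last term is then absorbed by the left-hand side of (12), and the lemma follows. □

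The next lemma shows that widening the cone slightly affects only a small proportion of the directions of $\mathbb R^d$.

**Lemma A.3.** *Let $\delta<\pi/2$ and $\eta=N^{-1/2}$. Let $\Sigma^\circ=\Sigma(H,\delta',\alpha')$, where $2\eta\le\delta'-\delta\le5\eta$ and $|\alpha'-\alpha_0|\le2\eta$. For large $N$, the matrix $K^\circ=\Sigma^{1/2}(\Sigma^\circ)^{-1}\Sigma^{1/2}$ satisfies $0\le K^\circ\le I_d$ and, uniformly in $(\delta',\alpha')$,*
$$\|K^\circ-I_d\|_{\rm HS}^2=O(m^2/\log m).$$

*Proof.* The arc $[\alpha'-\delta',\alpha'+\delta']$ contains $[\alpha_0-\delta,\alpha_0+\delta]$. Hence $\Sigma\le\Sigma^\circ$, which gives $0\le K^\circ\le I_d$. The difference of the two arcs lies within $7\eta$ of the points $\beta=\alpha_0\pm\delta$.

At each of these two points, expand
$$G_w(r,\alpha)=\sum_{k,l\ge0}g_{kl}\,r^k(\alpha-\beta)^l .$$
Cauchy's estimates give $|g_{kl}|\le(2R)^{-k}e^{C_1m}|w|$. Let $E$ be the space of $w\in\mathbb R^d$ such that, at both points, $g_{kl}=0$ whenever $k<k_1$ and $l<k_2$. Its codimension is at most $4k_1k_2$. For $w\in E$, $0\le r\le R$ and $|\alpha-\beta|\le7\eta\le1/2$, we have
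$$|G_w(r,\alpha)|\le4\big(2^{-k_1}+(7\eta)^{k_2}\big)e^{C_1m}|w| .$$

Choose $k_1=\lceil C_3m\rceil$ and $k_2=\lceil C_3m/\log(1/(7\eta))\rceil$. If $C_3$ is large enough, (11) and Lemma A.2 give
$$w^T(\Sigma^\circ-\Sigma)w\le e^{-m}w^T\Sigma w\le e^{-m}w^T\Sigma^\circ w\qquad\text{for }w\in E .$$
By the min–max principle, all but at most $4k_1k_2=O(m^2/\log m)$ eigenvalues of $K^\circ$ lie in $[1-e^{-m},1]$. The others lie in $[0,1]$, which proves the lemma. □

*Proof of Theorem 5.1.*

*Step 1: preliminary estimators.* The spectral density of $M_j$ is bounded and compactly supported. Its covariances on $\mathbb Z^2$ are thus square summable, and the entries of $\mathcal J$ have variance $O(N^{-2})$. By (1), the right-hand side of (8) is therefore
$$\frac{\sin2\delta}{2\delta}e^{2i\alpha_0}+O_{\mathbb P}(1/N).$$
The derivative of $\sin(2\delta)/(2\delta)$ is negative on $(0,\pi/2]$. Hence $\widehat\delta-\delta=O_{\mathbb P}(1/N)$. If $\delta<\pi/2$, we also have $\widehat\alpha-\alpha_0=O_{\mathbb P}(1/N)$ modulo $\pi$. Theorem 4.3 gives $\widehat H_N-H=O_{\mathbb P}(1/N)$. With probability tending to one, these errors are all at most $\eta$.

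*Step 2: the whitening matrix.* On this event and for large $N$, we have $\widetilde\Sigma=\Sigma(H',\delta',\alpha')$ with $|H'-H|\le2\eta$.

- If $\delta<\pi/2$, the pair $(\delta',\alpha')$ satisfies the conditions of Lemma A.3, after shifting $\alpha'$ by a multiple of $\pi$.
- If $\delta=\pi/2$, then $\delta'=\pi/2$ and $\alpha'$ plays no role. We then set $\Sigma^\circ=\Sigma$ and $K^\circ=I_d$.

In both cases, rounding ensures that $K=\Sigma^{1/2}\widetilde\Sigma^{-1}\Sigma^{1/2}$ belongs to a deterministic set $\mathcal K_N$ of such matrices, whose cardinality is bounded in $N$.

Since $u$ is band-pass, (11) gives $e^{-C\eta}\Sigma^\circ\le\widetilde\Sigma\le e^{C\eta}\Sigma^\circ$. Hence $\|K-K^\circ\|=O(\eta)$. With Lemma A.3, this yields
$$\max_{K\in\mathcal K_N}\|K-I_d\|_{\rm HS}=o(\sqrt d),\qquad\max_{K\in\mathcal K_N}|\operatorname{tr}K-d|=o(d). \tag{13}$$

*Step 3: the limit.* By (7), $\widehat u_j\widehat u_{j+\ell}=0$. It follows from (1) and (2) that $g=\Sigma^{-1/2}A$ and $g'=2^{-\ell(H+1)}\Sigma^{-1/2}B$ are independent standard Gaussian vectors. Moreover,
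$$\widetilde H_N-H=\frac1{2\ell\log2}\log\frac{g'^TKg'}{g^TKg}.$$

For deterministic $K$, the variance of $g^T(K-I_d)g$ is $2\|K-I_d\|^2_{\rm HS}$. By (13) and a union bound, simultaneously for all $K\in\mathcal K_N$,
$$g^TKg=\operatorname{tr}K+(|g|^2-d)+o_{\mathbb P}(\sqrt d),$$
and the same holds for $g'$. The term $\operatorname{tr}K=d(1+o(1))$ is common to the numerator and the denominator. Therefore
$$\sqrt d\,\log\frac{g'^TKg'}{g^TKg}=\frac{|g'|^2-|g|^2}{\sqrt d}+o_{\mathbb P}(1),$$
which converges in law to $\mathcal N(0,4)$. Since $N^2/d\to4^\ell/3$, we obtain the stated limit. The assertions about $\widetilde H_N^\flat$ follow from Corollary 4.4. □
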